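\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}

\title{Learning Smoothed Depth-$3$ Circuits in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Fatehpuria, Patel and Servedio \cite{CFPS26} showed that depth-three circuits of size $n^\gamma$ can be learned in the mistake-bound model in time $2^{n-\Omega(n/\gamma)}$. No $2^{o(n)}$-time algorithm is known for these circuits.

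We obtain running time $2^{o(n)}$, for every polynomial size, after a small random perturbation of the target. An adversary chooses a depth-three circuit of polylogarithmic bottom fan-in, and for each input wire chooses a distribution over literals. The wires are then drawn independently. We show that $\Theta(\log\log n)$ bits of min-entropy per wire suffice for learning in time $2^{O(n/\log n)}$, even when the examples are chosen with full knowledge of the resulting circuit. With a smaller constant in front of $\log\log n$, the model contains the worst case. We also prove a subexponential bound for perturbed formulas of every constant depth.

We do not settle the worst case, but we prove a speedup theorem for it. If some kernel improves the savings of \cite{CFPS26} to $\omega(\log\gamma/\gamma)\cdot n$, or achieves polynomial savings at depth four, then all polynomial-size depth-three circuits can be learned in time $2^{o(n)}$.
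\end{abstract}

\section{Introduction}

Polynomial-size DNF formulas can be learned under arbitrary distributions in time $2^{\tilde O(n^{1/3})}$ \cite{KS04}. With one more layer of gates, even time $2^{o(n)}$ is open. The known subexponential algorithms stop working once the size exceeds a fixed polynomial. For example, Bun, Kothari and Thaler \cite{BKT19} learn depth-$d$ circuits of \emph{linear} size in time $2^{\tilde O(n^{1-2^{-d}})}$. For larger circuits, Servedio and Tan \cite{ST17} proposed measuring an algorithm that runs in time $2^{n-\sigma}$ by its \emph{savings} $\sigma$.

\medskip
\noindent{\bf Prior work: The approach of \cite{CFPS26}.}
For depth-three circuits of size $n^\gamma$, the algorithm of \cite{CFPS26} has savings $\Omega(n/\gamma)$. It treats the target as an OR of CNFs, approximates each CNF pointwise, and runs Perceptron. The approximator comes from a random walk on sets of variables, which looks for a set containing a violated clause. A Chebyshev polynomial accelerates the walk, as in quantum walk search \cite{Sze04,MNRS11}. A random set of $o(n)$ variables contains a given clause of width $\log n$ with probability $n^{-\omega(1)}$, so this search does not give sublinear degree.

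\subsection{Our main result: Subexponential learning of smoothed circuits}

The \emph{size} of a circuit is its number of wires. By complementation we take depth-three circuits to have the form $\mathsf{Or}\circ\mathsf{And}\circ\mathsf{Or}$.

\begin{definition}
A \emph{$\Delta$-smooth} depth-three circuit is generated as follows. An adversary fixes the gates and the wires between them. For each input wire $v$ of a bottom gate, it chooses a distribution $\nu_v$ on the $2n$ literals that gives each literal probability at most $1/\Delta$. Each $v$ is then attached to an independent draw from $\nu_v$.
\end{definition}

For example, one may start with any circuit and move each input wire to a random member of a list of $\Delta$ variables chosen for that wire. The learner is not told the distributions $\nu_v$. The examples are arbitrary and may depend on the draws.

\begin{theorem}\label{thm:main}
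Fix a constant $\gamma\ge1$ and let $2\le\Delta\le n$. With probability at least $1-2^{-n}$, a $\Delta$-smooth depth-three circuit of size at most $n^\gamma$ and bottom fan-in at most $w$ is a polynomial threshold function of degree
\[
D=O\!\left(\frac{n\,w\log^3 n}{\Delta^{1/(18\gamma)}}\right).
\]
Whenever this happens, a deterministic mistake-bound algorithm learns it in time $n^{O(D)}$.
\end{theorem}

Suppose that $w$ is polylogarithmic. Then $\Delta=(w\log^5n)^{18\gamma}$ gives time $2^{O(n/\log n)}$, and $\Delta=n^{\alpha}$ gives time $2^{n^{1-\Omega(\alpha/\gamma)}}$. Small bottom fan-in is the essential case: the worst-case question of sublinear threshold degree reduces to $w=O(\log n)$ (Lemma~\ref{lem:width}).

\begin{remark}\label{rem:worst}
For somewhat smaller $\Delta$ the model contains the worst case. Take any circuit of size $s$ and bottom fan-in $O(\log n)$, and add $\Delta-1$ dummy variables. Replace each occurrence of a literal $\ell$ by $\lceil\Delta\ln(100s)\rceil$ wires, each uniform over $\ell$ and the dummies. With probability at least $0.99$, every group of wires contains its literal. In that event, setting the dummies to $0$ recovers the original function. So at $w=\log^3n$ the problem is as hard as the worst case for $\Delta=\Theta(\log n)$, while Theorem~\ref{thm:main} solves it for $\Delta=\log^{O(\gamma)}n$.
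\end{remark}

\noindent{\bf Larger depth.}
Let $S_1,\dots,S_n\subseteq[n]$ be arbitrary sets of size $\Delta$. A \emph{$(\Delta,\rho)$-perturbation} of a formula changes each leaf independently. If the leaf reads $x_i$, that variable is replaced by $x_u$ for a uniform $u\in S_i$. The leaf is then negated with probability $\rho$.

\begin{theorem}\label{thm:formulas}
Fix constants $d,\gamma\ge1$ and $\rho\in(0,1/2]$. With probability at least $1-2^{-n}$, a $(\Delta,\rho)$-perturbation of a depth-$d$ AND/OR formula of size at most $n^\gamma$ is approximated pointwise to within $n^{-\gamma}$ by a polynomial of degree
\[
D=O\!\left(\frac{n\log^{2d+1}n}{\Delta}+\Delta\, n^{1-2^{-d-1}}\log n\right).
\]
In particular, for $\Delta=\lceil\log^{2d+3}n\rceil$ it is learned in the mistake-bound model in time $2^{O(n/\log n)}$.
\end{theorem}

\noindent{\bf The worst case.}
We do not obtain time $2^{o(n)}$ for unperturbed circuits. We show instead that, for kernel methods, a slight improvement on \cite{CFPS26} would already give it.

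Say that a class has \emph{kernel mistake bound} $T$ if there is a random map $\Phi$ from $\zo^n$ to the unit ball of a Hilbert space with the following property. For each $F$ in the class, with probability at least $9/10$ some vector $h$ satisfies
\[
\|h\|^2\le T\qquad\text{and}\qquad(2F(x)-1)\langle h,\Phi(x)\rangle\ge1\quad\text{for all }x.
\]
This is the hypothesis under which Perceptron is guaranteed to make at most $T$ mistakes. The map $\Phi$ need not be efficiently computable. Let $\sigma_d(n,s)$ be the supremum of $n-\log T$ over kernel mistake bounds $T$ for depth-$d$ circuits of size $s$. The direct sum of the feature maps that \cite{CFPS26} use on their subcubes shows that $\sigma_3(n,n^\gamma)=\Omega(n/\gamma)$.

\begin{theorem}[Speedup]\label{thm:speedup}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] There are constants $c_\gamma$, with $c_\gamma\gamma/\log\gamma$ unbounded as $\gamma\to\infty$, such that $\sigma_3(n,n^\gamma)\ge c_\gamma n$ for all large $n$.
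\item[(b)] For some $d\ge4$ and every constant $\gamma$, we have $\sigma_d(n,n^\gamma)=\omega(n\log\log n/\log^{d-3}n)$.
\end{enumerate}
Then polynomial-size depth-three circuits have threshold degree $o(n)$, and a deterministic mistake-bound algorithm learns them in time $2^{o(n)}$.
\end{theorem}

\noindent{\bf Related work.}
Smoothed analysis is due to Spielman and Teng \cite{ST04}, and our adversary with bounded densities follows Beier and V\"ocking \cite{BV04}. Smoothed analyses of learning usually perturb the distribution or the examples \cite{KST09,HRS21}. Random DNF formulas have been learned under the uniform distribution \cite{Sel09}. Here the target is perturbed and the examples remain adversarial. The exponents in Theorem~\ref{thm:formulas} arise from a square-root recurrence like that of \cite{BKT19}. Oliveira and Santhanam \cite{OS17} proved a speedup theorem for uniform-distribution learning with membership queries. Theorem~\ref{thm:speedup} is distribution-free and uses no queries, but its hypothesis covers only kernel methods.

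\section{Technical Overview}

\subsection{The warm-up: counting violated clauses}

Let $V(x)$ be the number of clauses of a CNF that $x$ violates. This is a polynomial of degree at most $w$. If $V(x)=O(n)$ for every $x$, then a univariate polynomial $P$ of degree $\tilde O(\sqrt n)$ tests whether $V(x)=0$, no matter how many clauses there are.

With independent wires, $V(x)$ is a sum of independent bits. There are only $2^n$ inputs, so a union bound gives a dichotomy for all inputs at once. Where the mean of $V(x)$ is $O(n)$, so is $V(x)$. Where the mean is larger, the CNF is false. Under uniformly random signs the mean does not depend on $x$, and this finishes the proof.

\subsection{The full result: suppressing inputs with many violations}

In general the mean depends on $x$, and on inputs with many violations $P(V(x))$ can be as large as $2^{\tilde O(\sqrt n)}$. We therefore multiply it by a \emph{filter}. The filter must be close to $1$ on satisfying assignments, and at most $2^{-\tilde\Theta(\sqrt n)}$ when $V(x)\gg n$.

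Let $p_v(x)$ be the probability that wire $v$ is false on $x$. By smoothness, $o(n)$ sampled bits of $x$ give additive estimates of all these probabilities. Two difficulties remain.

\begin{enumerate}
\item {\bf The sample fails too often.} Its failure probability is far larger than $2^{-\sqrt n}$. We check the estimate with a random walk on samples, which is killed when it disagrees with the estimate. A wrong estimate kills the walk at most of its states, so the accelerated walk reaches the required confidence in degree $o(n)$.

\item {\bf Additive estimates say little about small probabilities.} However, a clause with a noticeable chance of being violated has only $O(\log n/\log\Delta)$ wires for which $p_v(x)$ is small. We keep the actual literals on those wires and use the estimates on the others. The resulting proxy for $V$ involves only narrow clauses, and narrow CNFs have very accurate approximations of sublinear degree.
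\end{enumerate}

\subsection{The speedup theorem}

Suppose that a function on $N$ bits has threshold degree $\Omega(N)$. Replace each of its inputs by a random short parity of $n\gg N$ new variables. Every high-degree character of the old variables becomes an almost uniform character of the new ones. No fixed feature map correlates well with such a character, and this limits the savings to $O(N)$.

\section{Preliminaries}

Logarithms are base two, $n$ is sufficiently large, and implicit constants may depend on $\gamma$, $d$ and $\rho$.

\subsection{The learning model}

A mistake-bound learner receives an arbitrary counterexample to its current hypothesis, updates the hypothesis, and repeats until it equals the target. Running time includes evaluating the hypotheses. The \emph{threshold degree} $\deg_\pm(F)$ is the least degree of a polynomial that is positive on $F^{-1}(1)$ and negative on $F^{-1}(0)$.

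\begin{fact}[\cite{MT94}; see also \cite{KS04}]\label{fact:learn}
A deterministic mistake-bound algorithm learns every $F:\zo^n\to\zo$ with $\deg_\pm(F)\le D$ in time $\poly\big(n,\binom n{\le D}\big)$.
\end{fact}

The learner can try $D=1,2,\dots$ in turn, so it need not know $D$. The running time is $2^{o(n)}$ when $D=o(n)$.

\subsection{Polynomials}

We often \emph{branch} on a set $I$ of variables. If $Q_\alpha$ has degree at most $D$ for each $\alpha\in\zo^I$, then $x\mapsto Q_{x_I}(x)$ has degree at most $|I|+D$.

\begin{fact}[\cite{KLS96,BCWZ99}]\label{fact:zero}
There is a constant $c_0$ such that, for every integer $R\ge1$ and real $a\ge1$, some univariate polynomial $P_{R,a}$ of degree $j\le\min(R,c_0\sqrt{Ra})$ satisfies
\[
|P_{R,a}(t)-\one[t=0]|\le2^{-a}\qquad\text{for }t=0,1,\dots,R.
\]
\end{fact}

Newton's formula gives $P_{R,a}(t)=\sum_{i\le j}b_i\binom ti$. Here $b_i$ is an $i$-th finite difference of values bounded by $2$, so $|b_i|\le2^{i+1}$. For any number $m$ of bits $y_1,\dots,y_m$ it follows that
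\begin{equation}\label{eq:newton}
P_{R,a}(y_1+\dots+y_m)=\sum_{|J|\le j}b_{|J|}\prod_{i\in J}y_i,
\qquad
\sum_{|J|\le j}\big|b_{|J|}\big|\le2(2m+1)^j.
\end{equation}

\subsection{Concentration and sampling}

If $X$ is a sum of independent bits with mean $\mu$, then $\E[e^X]\le e^{2\mu}$. We will use
\begin{equation}\label{eq:tails}
\Pr[X>2\mu+3n]\le e^{-3n}
\qquad\text{and}\qquad
\Pr[X=0]\le e^{-\mu}.
\end{equation}

Call $p:\zo^n\to[0,1]$ \emph{$\Delta$-flat} if $p(x)=\sum_{u=1}^n\phi_u(x_u)$ with $0\le\phi_u\le1/\Delta$. For a sample $U\in[n]^r$ define
\[
\hat p(U,x)=\min\Big\{1,\ \frac nr\sum_{t=1}^r\phi_{U_t}(x_{U_t})\Big\}.
\]
For a vector of flat functions we apply this definition to each coordinate.

\begin{lemma}\label{lem:sample}
Let $p$ be a vector of at most $s$ functions, each $\Delta$-flat. Let $\theta,\delta\in(0,1/2]$ and $r\ge3n\ln(2s/\delta)/(\Delta\theta^2)$. Then for every $x$, a uniform $U\in[n]^r$ satisfies
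\[
\Pr\big[\|\hat p(U,x)-p(x)\|_\infty>\theta\big]\le\delta.
\]
\end{lemma}

\begin{proof}
Fix a coordinate. The variables $n\phi_{U_t}(x_{U_t})$ are independent and lie in $[0,n/\Delta]$. Each has the correct mean and variance at most $n/\Delta$. Bernstein's inequality bounds the failure probability by $2\exp(-r\Delta\theta^2/(3n))$, and truncation at $1$ cannot increase the error. Take a union bound over the coordinates.
\end{proof}

\section{Two High-Accuracy Polynomials}

\subsection{Narrow CNFs}

We need error about $2^{-\sqrt n}$ at width close to $\log n/\log\log n$. The bound of \cite{CFPS26} is trivial at this error, and the bound stated in \cite{She20} has a factor $2^{k/2}$ at width $k$. The next lemma follows Sherstov's recursion \cite{She20}, with parameters chosen to avoid that factor.

\begin{lemma}\label{lem:narrow}
For $k\ge1$ and $1\le a\le n$, every CNF of width at most $k$ on $n$ variables is approximated pointwise to within $2^{-a}$ by a polynomial of degree
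\[
O\big(kn\log n\cdot(a/n)^{1/(k+1)}\big).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=(n/a)^{1/(k+1)}$ and $\lambda=\Lambda/(C\log n)$, where $C$ is a large constant. If $\lambda<1$ then the exact polynomial suffices, so assume $\lambda\ge1$. Let $a_i=a\Lambda^i$. We show by downward induction on $i$ that CNFs of width at most $k-i$ have $2^{-a_i}$-approximators of degree at most $3c_0(k-i)n/\lambda$. For $i=k$ the CNF is constant.

Let $i<k$, and let $g$ have width at most $k-i$. We may assume that $g$ has no empty clause. Put $B=\lceil\lambda^2a_i\rceil$, which is at most $n$ because $\lambda^2a_i\le a\Lambda^{k+1}=n$. Partition the variables into $B$ blocks of size at most $2n/B$. Assign each clause to a block containing one of its variables, and let $g_b$ be the AND of the clauses assigned to block $b$. Then
\[
P_{B,a_i+1}\Big(\sum_{b=1}^B(1-g_b)\Big)
\]
approximates $g$ to within $2^{-a_i-1}$. The degree $j$ of $P_{B,a_i+1}$ satisfies $j\le c_0\sqrt{2Ba_i}\le2c_0\lambda a_i$.

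By \eqref{eq:newton}, this expression is a linear combination of products $\prod_{b\in J}g_b$ with $|J|\le j$. Its coefficients have total magnitude at most $2(4n+2)^j$. For each product, branch on the variables in the blocks of $J$. There are at most $2nj/B\le3c_0n/\lambda$ of them. On each branch the product is a CNF of width at most $k-i-1$, and we replace it by its $2^{-a_{i+1}}$-approximator. For large $C$ we have $a_{i+1}\ge a_i+2+j\log(4n+2)$, so the replacements add error at most $2^{-a_i-1}$.
\end{proof}

\subsection{Checking an estimate}

The next construction is the accelerated killed walk of \cite{Sze04,MNRS11,CFPS26}, with a different rule for killing the walk.

\begin{lemma}\label{lem:walk}
Let $p,\theta,\delta,r$ be as in Lemma~\ref{lem:sample}. Let $a\ge1$ and $m=\lceil(a+1)\sqrt{2r}\rceil$. For every vector $c$ there is a polynomial $q_c$ of degree at most $r+m$ such that, for all $x\in\zo^n$:
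\begin{enumerate}
\item[(i)] $|q_c(x)|\le1$;
\item[(ii)] if $\|c-p(x)\|_\infty\le\theta$, then $q_c(x)\ge1-4m^2\delta$;
\item[(iii)] if $\|c-p(x)\|_\infty>3\theta$, then $|q_c(x)|\le2^{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in $L^2([n]^r)$ under the uniform measure. Let $M$ be the Markov operator that resamples a random coordinate of $U$. It is self-adjoint with eigenvalues $1-i/r$ for $0\le i\le r$, and the eigenvalue $1$ belongs only to the constants.

Call $U$ \emph{live} if $\|\hat p(U,x)-c\|_\infty\le2\theta$. Let $\Pi$ be multiplication by the indicator of the live states, and let $K=\Pi M\Pi$. The spectrum of $K$ lies in $[0,1]$.

Let $T_m$ be the Chebyshev polynomial and let $\tau=1/(2r)$. Define
\[
T(\xi)=\frac{T_m(\xi/(1-\tau))}{T_m(1/(1-\tau))}
\qquad\text{and}\qquad
q_c(x)=\langle\one,T(K)\one\rangle.
\]
The denominator is at least $T_m(1+\tau)\ge\frac12e^{m\sqrt\tau}\ge2^a$. Hence $T(1)=1$, $|T|\le1$ on $[0,1]$, and $|T|\le2^{-a}$ on $[0,1-\tau]$. This proves (i).

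For $t\ge1$, the quantity $\langle\one,K^t\one\rangle$ is the probability that a stationary $t$-step walk visits only live states. For a fixed walk, this event depends on at most $r+t$ bits of $x$. So $q_c$ has degree at most $r+m$.

In case (ii), at most a $\delta$ fraction of the states fail to be live, so $\langle\one,(I-K)\one\rangle\le2\delta$. Markov's inequality for polynomials gives $|T'|\le2m^2$ on $[0,1]$. Thus $1-T(\xi)\le2m^2(1-\xi)$ there, and $1-q_c(x)\le4m^2\delta$.

In case (iii), every live state has estimation error greater than $\theta$, so at most half the states are live. A unit vector $f$ supported on them has $\langle f,\one\rangle^2\le1/2$ by Cauchy--Schwarz. Therefore
\[
\langle f,Mf\rangle\le1-\frac{1-\langle f,\one\rangle^2}{r}\le1-\tau.
\]
So $\|K\|\le1-\tau$, which gives $|q_c(x)|\le2^{-a}$.
\end{proof}

\section{Warm-up: Random Signs}

\begin{proposition}
Take any depth-three circuit of size at most $s=n^\gamma$ and bottom fan-in at most $w$, and give each input wire an independent uniform sign. With probability at least $1-2^{-n}$, the result has threshold degree $O(w\sqrt{n\log n})$.
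\end{proposition}

\begin{proof}
Consider one CNF $g$ of the circuit, with violation count $V(x)$. The mean $\mu$ of $V(x)$ is the same for all $x$. Apply \eqref{eq:tails} with a union bound over $x$. Except with probability $2^ne^{-3n}$, we have $g\equiv0$ if $\mu\ge3n$, and $V\le9n$ everywhere if $\mu<3n$.

So either $\tilde g=0$ or $\tilde g=P_{9n,\log(4s)}(V)$ approximates $g$ to within $1/(4s)$. Take a union bound over the at most $s$ CNFs. The polynomial $\sum_g\tilde g-1/2$ then sign-represents their OR.
\end{proof}

\section{Learning Smoothed Depth-$3$ Circuits}

\subsection{Parameters}

We now prove Theorem~\ref{thm:main}. We may assume that $\Delta^{1/4}\ge w\log^3n$, since otherwise the claimed degree exceeds $n$. Set
\[
s=n^\gamma,\qquad\eps=\frac1{32s},\qquad P=P_{800n,\log(1/\eps)},\qquad j=\deg P=O(\sqrt{n\log n}),
\]
and
\[
a=\left\lceil\log\frac{2(2s+1)^j}{\eps}\right\rceil=O(\sqrt n\log^{3/2}n).
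\]
By \eqref{eq:newton},
\begin{equation}\label{eq:growth}
|P(t)|\le\eps2^a\qquad\text{for all integers }0\le t\le s.
\end{equation}
Also set
\[
\beta=\Delta^{-1/4},\qquad k=\left\lceil\frac{4\log s}{\log\Delta}\right\rceil,\qquad\theta=\frac{\beta}{24w},\qquad\delta=\frac{\eps}{n^4}.
\]
Take the least $r$ allowed by Lemma~\ref{lem:sample}, and take $m$ as in Lemma~\ref{lem:walk}. Then
\[
r=O\big(nw^2\log n/\sqrt\Delta\big)=O(n/\log^5n),
\qquad
m=O\big(nw\log^2n/\Delta^{1/4}\big)=o(n).
\]
In particular $4m^2\delta\le\eps$ and $\beta^k\le1/s$.

For an input wire $v$, let $z_v(x)$ indicate that its literal is false on $x$. Let $p_v(x)$ be the expectation of $z_v(x)$ over $\nu_v$. Exactly one literal of each variable is false on $x$, so $p_v$ is $\Delta$-flat. Write $p=(p_v)_v$.

Let $\mathcal E$ be the set of all estimates $\hat p(U,x)$. Each is determined by $U$ and the $r$ sampled bits, so $|\mathcal E|\le(2n)^r\le2^n$. This set depends on the distributions $\nu_v$ but not on the draws from them. Call $c\in\mathcal E$ \emph{accurate for $x$} if $\|c-p(x)\|_\infty\le3\theta$.

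\subsection{A narrow proxy for the number of violations}

Fix a CNF $g$ of the circuit, with violation count
\[
V(x)=\sum_{C\in g}\ \prod_{v\in C}z_v(x).
\]
Given $c\in\mathcal E$, call a wire \emph{light} if $c_v\le\beta/2$ and \emph{heavy} otherwise. Call a clause \emph{short} if it has at most $k$ light wires. The \emph{core} of a clause is the OR of its light literals, where an empty OR is false. Define
\[
W_C=\prod_{v\in C\text{ heavy}}c_v
\qquad\text{and}\qquad
Z_c(x)=\sum_{C\in g\text{ short}}W_C\prod_{v\in C\text{ light}}z_v(x).
\]

\begin{lemma}\label{lem:proxy}
With probability at least $1-2^{-n}$, the following hold for every CNF $g$ of the circuit, every $x$, and every $c\in\mathcal E$ that is accurate for $x$:
\begin{enumerate}
\item[(i)] if $V(x)=0$, then $Z_c(x)<6n$;
\item[(ii)] $V(x)\le4Z_c(x)+7n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g$, $x$ and an accurate $c$. A light wire has $p_v(x)\le\beta/2+3\theta\le\beta$. So the clauses that are not short have at most $s\beta^k\le1$ violations in expectation. By \eqref{eq:tails} they have at most $2+3n\le4n$ violations, except with probability $e^{-3n}$.

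Now condition on the draws for the light wires, which fixes $Z_c(x)$. Distinct clauses have disjoint sets of wires. The number of violated short clauses is therefore a sum of independent bits, with mean
\[
\mu=\sum_{C\in g\text{ short}}\ \prod_{v\in C\text{ heavy}}p_v(x)\prod_{v\in C\text{ light}}z_v(x).
\]
A heavy wire has $|p_v(x)/c_v-1|\le6\theta/\beta=1/(4w)$. Each clause has at most $w$ wires, so $Z_c(x)/2\le\mu\le2Z_c(x)$.

By \eqref{eq:tails}, except with probability $e^{-3n}$, at most $4Z_c(x)+3n$ short clauses are violated. This gives (ii). If $Z_c(x)\ge6n$ then $\mu\ge3n$, so some clause is violated except with probability $e^{-3n}$. This gives (i). The total failure probability over all $g$, $x$ and $c$ is at most $3s4^ne^{-3n}\le2^{-n}$.
\end{proof}

From now on we fix a circuit for which the conclusion of Lemma~\ref{lem:proxy} holds.

\begin{lemma}\label{lem:threshold}
For every $g$ and every $c\in\mathcal E$ there is a polynomial $B_c$ of degree $O(n\log^2n/\Delta^{1/(18\gamma)})$ with $|B_c|\le2$ on $\zo^n$ and
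\[
Z_c(x)\le6n\ \Longrightarrow\ |B_c(x)-1|\le2^{1-a},
\qquad
Z_c(x)\ge180n\ \Longrightarrow\ |B_c(x)|\le2^{1-a}.
\]
\end{lemma}

\begin{proof}
Let $y(x)=\exp(-Z_c(x)/(60n))$. Then $y\ge0.9$ in the first case and $y\le0.1$ in the second. Consider
\[
A(y)=\sum_{i=a+1}^{2a}\binom{2a}iy^i(1-y)^{2a-i}.
\]
This polynomial maps $[0,1]$ into $[0,1]$. It is at most $(4\cdot0.09)^a\le2^{-a}$ for $y\le0.1$, and likewise at least $1-2^{-a}$ for $y\ge0.9$. Its coefficients have total magnitude at most $9^a$.

Every power $y(x)^t$ is an average of CNFs of width at most $k$. To see this, include the core of each short clause $C$ independently with probability $1-\exp(-tW_C/(60n))$. The resulting CNF accepts $x$ exactly when no violated core is included, and this has probability $y(x)^t$.

Replace each of these CNFs by its $2^{-5a}$-approximator from Lemma~\ref{lem:narrow}. This gives a polynomial $B_c$ that is within $9^a2^{-5a}\le2^{-a}$ of $A(y(x))$ on the whole cube. For the degree, note that $5a/n\le n^{-1/3}$ and $k+1\le6\gamma\log n/\log\Delta$. Hence $(5a/n)^{1/(k+1)}\le\Delta^{-1/(18\gamma)}$ and $k=O(\log n)$.
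\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:main}}

Define the filter and the approximator by
\[
G(x)=\E_{U\in[n]^r}\Big[q_{\hat p(U,x)}(x)\,B_{\hat p(U,x)}(x)\Big]
\qquad\text{and}\qquad
\tilde g(x)=G(x)\,P(V(x)).
\]
Branching on the sampled variables shows that
\[
\deg\tilde g\le2r+m+\max_c\deg B_c+wj=O\big(nw\log^3n/\Delta^{1/(18\gamma)}\big).
\]
We have $|G|\le2$ everywhere and $2^{-a}\le\eps$. We check that $|\tilde g(x)-g(x)|\le8\eps$ for every $x$.

\medskip
\noindent{\bf Case 1: $V(x)=0$.}
With probability at least $1-\eps$ over $U$, the estimate $c=\hat p(U,x)$ is within $\theta$ of $p(x)$. For such $c$, Lemma~\ref{lem:walk} gives $|q_c(x)-1|\le\eps$. Lemmas~\ref{lem:proxy}(i) and~\ref{lem:threshold} give $|B_c(x)-1|\le2\eps$. For every other $c$ we have $|q_c(x)B_c(x)-1|\le3$. Hence $|G(x)-1|\le6\eps$. Since $|P(0)-1|\le\eps$, we get $|\tilde g(x)-1|\le8\eps$.

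\medskip
\noindent{\bf Case 2: $1\le V(x)\le800n$.}
Here $|P(V(x))|\le\eps$, so $|\tilde g(x)|\le2\eps$.

\medskip
\noindent{\bf Case 3: $V(x)>800n$.}
If $c$ is accurate for $x$, then Lemma~\ref{lem:proxy}(ii) gives $Z_c(x)\ge180n$, so $|B_c(x)|\le2^{1-a}$. If $c$ is not accurate, then $|q_c(x)|\le2^{-a}$. Thus $|G(x)|\le2^{1-a}$, and \eqref{eq:growth} gives $|\tilde g(x)|\le2\eps$.

\medskip
The circuit is an OR of at most $s$ CNFs, and $8\eps s=1/4$. Therefore $\sum_g\tilde g-1/2$ sign-represents it. Fact~\ref{fact:learn} supplies the algorithm. \qed

\section{Formulas of Any Constant Depth}

We prove Theorem~\ref{thm:formulas} by applying the counting argument at every layer.

Up to negating the output and some leaves, the formula is a tree of NOR gates of depth at most $d$. By inserting gates of fan-in one we place all leaves at depth exactly $d$. Negating leaves commutes with the perturbation. Let $s=\Theta(n^\gamma)$ bound the number of nodes, and let $E_u(x)$ be the value of node $u$ after the perturbation.

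Let $y_i(x)=\frac1\Delta\sum_{u\in S_i}x_u$, which is $\Delta$-flat. For fixed $x$ the leaves are independent. A leaf that originally read $x_i$ equals $1$ with probability $\rho+(1-2\rho)y_i$ or $\rho+(1-2\rho)(1-y_i)$, according to its sign. For any $y\in[0,1]^n$, let $\pi_u(y)$ be the probability that node $u$ equals $1$ when the leaves are independent with these biases.

\subsection{Stability of the gate probabilities}

\begin{lemma}\label{lem:stable}
Let $\Lambda=8\ln s$ and $\theta=\rho/(4\Lambda^d)$. If $\|y-y'\|_\infty\le\theta$, then $\pi_u(y')\le2\pi_u(y)+1/s$ for every node $u$.
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:xlogx}
t\ln(1/t)\le\Lambda t(1-t)+s^{-2}\qquad\text{for }0<t\le1.
\end{equation}
For $t\ge1/2$ the left side is at most $1-t$. For $s^{-4}\le t\le1/2$ it is at most $4t\ln s$. For $t\le s^{-4}$ it is at most $\sqrt t$.

Move along the segment from $y$ to $y'$ in unit time. We claim that a node $u$ of height $h$, with $s_u$ nodes in its subtree, satisfies
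\[
|\dot\pi_u|\le\frac{2\theta}{\rho}\Lambda^h\Big(\pi_u(1-\pi_u)+\frac{s_u}{s^2}\Big).
\]
At a leaf, $|\dot\pi_u|\le\theta$ and $\pi_u(1-\pi_u)\ge\rho/2$. At a gate we have $\pi_u=\prod_v(1-\pi_v)$, where $v$ ranges over its children. In particular $\sum_v\pi_v\le\ln(1/\pi_u)$. By induction,
\[
|\dot\pi_u|\le\sum_v\frac{\pi_u}{1-\pi_v}|\dot\pi_v|
\le\frac{2\theta}{\rho}\Lambda^{h-1}\Big(\pi_u\ln\frac1{\pi_u}+\frac{s_u-1}{s^2}\Big),
\]
and \eqref{eq:xlogx} proves the claim. It follows that $|\dot\pi_u|\le\frac12(\pi_u+1/s)$. So $\pi_u+1/s$ changes by a factor of at most $e^{1/2}<2$.
\end{proof}

\subsection{An approximator for a given estimate}

Let $\eps=n^{-\gamma}/5$, $a_0=\log(1/\eps)$ and $j_0=1$. For $0\le i<d$ put
\[
P_i=P_{37n,a_i+1},\qquad j_{i+1}=\deg P_i,\qquad a_{i+1}=a_i+2+j_{i+1}\log(2s+1).
\]
By induction $a_i=O(n^{1-2^{-i}}\log^2n)$.

A \emph{level-$i$ set} is a set $J$ of at most $j_i$ nodes of depth $i$. Write $E_J=\prod_{u\in J}E_u$. For $i<d$ define
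\[
V_J(x)=\sum_vE_v(x)\qquad\text{and}\qquad\mu_J(y)=\sum_v\pi_v(y),
\]
where $v$ ranges over the children of the nodes in $J$. Then $E_J=\one[V_J=0]$.

These children have disjoint subtrees, so $V_J(x)$ is a sum of independent bits with mean $\mu_J(y(x))$. There are at most $\sum_i(s+1)^{j_i}\le2^n$ level sets. By \eqref{eq:tails} and a union bound, with probability at least $1-2^{-n}$ every $x$ and every level set $J$ of depth less than $d$ satisfy
\begin{equation}\label{eq:good}
V_J(x)\le2\mu_J(y(x))+3n,
\qquad\text{and}\qquad
\mu_J(y(x))\ge3n\ \Longrightarrow\ V_J(x)\ge1.
\end{equation}
Fix such a perturbation.

For $c\in[0,1]^n$ we define polynomials $A_{J,c}$ from the leaves upward. At level $d$ let $A_{J,c}=E_J$. At level $i<d$ let $A_{J,c}=0$ if $\mu_J(c)>8n$. Otherwise, use \eqref{eq:newton} to expand $P_i(V_J)$ as a combination of the functions $E_{J'}$ for level-$(i+1)$ sets $J'$, and replace each $E_{J'}$ by $A_{J',c}$. Let $A_c$ be the polynomial obtained for the root.

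\begin{lemma}\label{lem:recursive}
The polynomial $A_c$ has degree at most $j_d$, and $|A_c|\le\eps2^{a_d}$ on $\zo^n$. If $\|c-y(x)\|_\infty\le\theta$, then $A_c(x)$ is within $\eps$ of the value of the root.
\end{lemma}

\begin{proof}
The polynomial $A_c$ is a combination of products of at most $j_d$ literals. By \eqref{eq:newton}, its coefficients have total magnitude at most $\prod_{i=1}^d2(2s+1)^{j_i}\le2^{a_d-a_0}$. This proves the first sentence.

Suppose that $\|c-y(x)\|_\infty\le\theta$. We show by downward induction that $|A_{J,c}(x)-E_J(x)|\le2^{-a_i}$ at level $i$. There is no error at level $d$. For $i<d$, Lemma~\ref{lem:stable} shows that each of $\mu_J(c)$ and $\mu_J(y(x))$ is at most twice the other plus one.

If $\mu_J(c)>8n$, then $\mu_J(y(x))\ge3n$, and \eqref{eq:good} gives $E_J(x)=0=A_{J,c}(x)$.

Otherwise $\mu_J(y(x))\le17n$, and \eqref{eq:good} gives $V_J(x)\le37n$. So $P_i(V_J(x))$ is within $2^{-a_i-1}$ of $E_J(x)$. The replacements add error at most $2(2s+1)^{j_{i+1}}2^{-a_{i+1}}=2^{-a_i-1}$.
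\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:formulas}}

There are only $n$ averages to check, and each depends on $\Delta$ variables. We can therefore check an estimate $c$ with the polynomial
\[
Q_c(x)=P_{n,a_d}\Big(\sum_{i=1}^n\one\big[\,|y_i(x)-c_i|>\theta\,\big]\Big).
\]
It has degree $O(\Delta\sqrt{na_d})$ and is within $2^{-a_d}\le\eps$ of the indicator of $\|c-y(x)\|_\infty\le\theta$.

Apply Lemma~\ref{lem:sample} to $y$ with $\delta=\eps$, so that $r=O(n\log^{2d+1}n/\Delta)$. Our approximator is
\[
\E_{U\in[n]^r}\Big[Q_{\hat y(U,x)}(x)\,A_{\hat y(U,x)}(x)\Big].
\]
When the estimate is within $\theta$ of $y(x)$, the product is within $3\eps$ of the value of the root. The remaining samples have probability at most $\eps$, and on them the product has magnitude at most $\eps$. The total error is at most $5\eps=n^{-\gamma}$. The degree is $r+j_d+O(\Delta\sqrt{na_d})$, as claimed, and Fact~\ref{fact:learn} supplies the algorithm. \qed

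\section{A Speedup Theorem for the Worst Case}

\subsection{Reducing the bottom fan-in}

The following is the standard width reduction used in DNF learning \cite{Bsh96,KS04}.

\begin{lemma}\label{lem:width}
Let $f$ be a depth-three circuit of size $s$ on $N$ variables, and let $1\le w\le N$. Some restriction $f'$ of $f$ has bottom fan-in at most $w$ and satisfies
\[
\deg_\pm(f')\ge\deg_\pm(f)-(2N/w)\ln s-1.
\]
\end{lemma}

\begin{proof}
Call a clause \emph{wide} if it has more than $w$ distinct literals. While wide clauses remain, some literal $\ell$ occurs in at least a $w/(2N)$ fraction of them, and we branch on it. The branch $\ell=1$ removes those clauses, and neither branch creates a wide clause. So every path in the resulting tree takes at most $(2N/w)\ln s+1$ branches of the form $\ell=1$.

If $Q_0$ and $Q_1$ sign-represent the two restrictions, then $Q_0+\lambda\ell Q_1$ sign-represents their parent for large $\lambda$. The degree thus increases only along branches $\ell=1$, and only by one. Take $f'$ to be a leaf of largest threshold degree.
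\end{proof}

\subsection{Lifting with random parities}

Like the pattern matrix method \cite{She11}, the next lemma turns a dual witness for threshold degree into a correlation bound. Using random overlapping parities makes the bound close to $2^n$.

\begin{lemma}\label{lem:lift}
Let $f:\zo^N\to\zo$ have $\deg_\pm(f)\ge D\ge1$. Let $n>N$ and let $k\ge\frac n{2D}\ln\frac nN$ be an integer. Consider a class that contains every function obtained from $f$ by replacing each input with a parity of at most $k$ of $x_1,\dots,x_n$, or with its negation. Every kernel mistake bound $T$ for this class satisfies $T\ge2^{n-5N}$.
\end{lemma}

\begin{proof}
By linear programming duality there is a function $\psi:\zo^N\to\mathbb R$ that is orthogonal to all polynomials of degree less than $D$, with $\sum_z|\psi(z)|=1$ and $(2f-1)\psi\ge0$. Writing $\chi_u(z)=(-1)^{u\cdot z}$, we have
\[
2^N\psi=\sum_{|u|\ge D}\alpha_u\chi_u,\qquad|\alpha_u|\le1.
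\]

Choose $H\in\mathbb F_2^{N\times n}$ by making each row a sum of $k$ uniform standard basis vectors, all drawn independently. Choose $b\in\mathbb F_2^N$ uniformly. The function $x\mapsto f(Hx+b)$ belongs to the class.

For $|u|\ge D$, the vector $H^{\mathsf T}u$ is a sum of at least $kD$ independent uniform basis vectors. For every $v$, Fourier inversion gives
\begin{equation}\label{eq:mix}
\Pr[H^{\mathsf T}u=v]\le2^{-n}\sum_{i=0}^n\binom ni\Big|1-\frac{2i}n\Big|^{kD}
\le2^{1-n}\big(1+e^{-2kD/n}\big)^n\le2^{1-n}e^N.
\end{equation}

Let $\widehat\Phi(v)=\E_x[\chi_v(x)\Phi(x)]$. By Parseval's identity, $\sum_v\|\widehat\Phi(v)\|^2\le1$. If $h$ is a separator for $f(Hx+b)$ with $\|h\|^2\le T$, then
\[
\E_x\big[2^N|\psi(Hx+b)|\big]
\le\E_x\big[2^N\psi(Hx+b)\langle h,\Phi(x)\rangle\big]
\le\sqrt T\sum_{|u|\ge D}\big\|\widehat\Phi(H^{\mathsf T}u)\big\|.
\]
For each $H$ and $b$, such an $h$ exists with probability at least $9/10$ over $\Phi$. The left side has mean $1$ over $b$. By \eqref{eq:mix} and Parseval, each norm on the right has mean square at most $2^{1-n}e^N$ over $H$. Averaging therefore gives
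\[
\frac9{10}\le\sqrt T\cdot2^N\big(2^{1-n}e^N\big)^{1/2}.
\]
Hence $T\ge0.4\cdot2^n(4e)^{-N}\ge2^{n-5N}$.
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:speedup}}

Suppose that polynomial-size depth-three circuits do not all have threshold degree $o(n)$. Then there is a constant $\eta>0$ such that, for infinitely many $N$, some depth-three circuit of size $s=N^{O(1)}$ has threshold degree at least $2\eta N$. Apply Lemma~\ref{lem:width} with $w=\lceil4\ln s/\eta\rceil$. We obtain a circuit $f$, which we view as a function of $N$ variables, with bottom fan-in $w=O(\log N)$ and threshold degree at least $\eta N$.

For an integer $L\ge3$ put $n=LN$ and $k=\lceil L\ln L/(2\eta)\rceil$. By Lemma~\ref{lem:lift}, any class containing the lifts of $f$ has savings at most $5n/L$. It remains to bound the size of these lifts.

\medskip
\noindent{\bf Depth three.}
After the substitution, each bottom gate depends on at most $wk$ variables. Write it as a CNF with at most $2^{wk}$ clauses, and merge this into the middle layer. The result has depth three and size $N^{O(L\log L)}$, where the implicit constant does not depend on $L$. For each large $\gamma$ we may thus take $L=\Theta(\gamma/\log\gamma)$. Then
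\[
\sigma_3(n,n^\gamma)=O(n\log\gamma/\gamma)
\]
for infinitely many $n$, with an implicit constant independent of $\gamma$. This contradicts (a).

\medskip
\noindent{\bf Depth $d\ge4$.}
Take $L=\Theta(\log^{d-3}N/\log\log N)$, small enough that $k\le\lfloor\log N\rfloor^{d-3}$. Parities of this length and their negations have circuits of depth $d-2$ and size $N^{O(1)}$ with an OR at the top. Substitute these circuits and merge their top gates with the bottom gates of $f$. This gives depth $d$ and polynomial size. So for some constant $\gamma$ and infinitely many $n$,
\[
\sigma_d(n,n^\gamma)=O(n\log\log n/\log^{d-3}n).
\]
This contradicts (b).

\medskip
Under either hypothesis the threshold degree is therefore $o(n)$, and Fact~\ref{fact:learn} gives running time $2^{o(n)}$. \qed

\end{document}
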